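# CAPACITATED FORESTS, MANY-BODIED LADYBUGS, AND THE NUMBER OF TREES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the inequalities of Araque, Hall and Magnanti for the capacitated forest polytope estimate the least number of trees, each with at most $K$ vertices, that partition an $n$-vertex graph. Their packing, multistar, ladybug and simple clique cluster inequalities together can be wrong by a factor of order $K$. Ladybugs with many bodies, which they considered only through examples, reduce the error to an additive $n/K$. For $K\ge3$ these inequalities imply every valid inequality with 0–1 coefficients up to the factor $(K-1)/(K-2)$. The proof extends to arbitrary vertex demands and gives a polynomial-time 2-approximation for partitioning a graph into the fewest connected sets of bounded demand. When $K$ is part of the input, no smaller constant is possible unless $P=NP$, even for unit demands. For arbitrary nonnegative edge weights the extra bodies do not help: with or without them, the worst-case ratio tends to 2 as $K$ grows.

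## 1 Introduction

A forest is *$K$-capacitated* if none of its trees has more than $K$ vertices. Araque, Hall and Magnanti [1990] studied the convex hull of these forests as a relaxation of the capacitated minimal spanning tree problem. They found facets supported on cliques, multistars, ladybugs and clique clusters. Later work related multistars to flow models [Gouveia 1993], unified their routing versions [Letchford, Eglese and Lysgaard 2002], and developed cutting plane algorithms [Hall 1996]. As far as we know, nobody has asked how close these families come to the forest polytope in the worst case, or which family is missing. Goemans [1995] made a worst-case comparison of this kind for the traveling salesman problem.

We concentrate on objectives with 0–1 coefficients. Maximizing the number of edges that a capacitated forest takes from a graph $G$ amounts to partitioning $G$ into the fewest connected sets of at most $K$ vertices. In network design terms, we want the fewest links to the central processor when terminals may be joined only along $G$. With vertex demands, this is the *bounded component spanning forest* problem [Garey and Johnson 1979]. It contains bin packing. It is solvable on trees [Kundu and Misra 1977], but is NP-hard for unit demands and every fixed $K\ge3$ [Dyer and Frieze 1985].

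We know of no earlier approximation ratio for this problem on general graphs that is independent of $K$. The capacitated tree heuristics of Altinkemer and Gavish [1988] need the triangle inequality. The closest work is that of Casel, Friedrich, Issac, Niklanovits and Zeif [2021], who fix the number of connected sets and approximate the capacity within a factor of 3. We keep the capacity exact and approximate the number of sets.

Our main result is that one family of inequalities, the *many-bodied ladybugs*, determines this number up to the total demand divided by $K$. Araque, Hall and Magnanti display two members of the family in their Section 7.3 and leave its validity open. Validity turns out to be easy, and the work lies in showing that the family suffices. For unit demands we also show that, unless $NP=coNP$, no explicit family improves the leading term of the error.

Section 2 defines the relaxations and Section 3 previews the results. Section 4 proves a decomposition of graphs, from which Section 5 derives the main result. Section 6 shows that its constants are best possible. Section 7 treats the original families and arbitrary edge weights.

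## 2 Preliminary Results

### 2.1 The Forest Polytope

Let $E$ be the edge set of the complete graph on a set $V$ of $n$ vertices. We write $E(S)$ for the edges inside $S$, and $E(S,U)$ for those between disjoint sets $S$ and $U$. For a vector $\mathbf x$, $X(\cdot)$ is the sum of its components over an edge set or over the edges of a graph.

Each vertex has a rational *demand* $q_v\in(0,K]$, and $q(S)$ is the total demand of $S$. By *unit demands* we mean that $q\equiv1$ and $K$ is an integer. The polytope $F$ is the convex hull of the forests in which every tree has demand at most $K$.

Given a graph $G$ on $V$, call a vertex set *feasible* if it is connected in $G$ and has demand at most $K$. Let $\kappa(G)$ be the least number of feasible sets that partition $V$, and put $r(G)=n-\kappa(G)$. The *rank inequality* $X(G)\le r(G)$ is the strongest valid inequality with left-hand side $X(G)$. For a relaxation $\mathcal Q\supseteq F$, define

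$$r_{\mathcal Q}(G)=\max\{X(G):\mathbf x\in\mathcal Q\},\qquad \kappa_{\mathcal Q}(G)=n-r_{\mathcal Q}(G).$$

### 2.2 The Known Inequalities

The packing inequalities are

$$X(E(S))\le |S|-\lceil q(S)/K\rceil .\tag{2.1}$$

For unit demands, Araque, Hall and Magnanti establish four more families for $F$. In the first three, the sets $N\neq\emptyset$, $B$ and $S$ are disjoint.

*Large multistars*, with $S=V-N$:
$$KX(E(N))+X(E(N,S))\le (K-1)|N|.\tag{2.2}$$

*Small multistars*, with $|N|+|S|=aK+b$, $a\ge1$, $2\le b\le K-1$ and $b<|S|<(K-1)|N|$:
$$bX(E(N))+X(E(N,S))\le b(|N|-a-1)+|S|.\tag{2.3}$$

*Ladybugs*, with $S=V-N-B$, $|B|=cK+d$ and $2\le d\le K-1$:
$$dX(E(B))+dX(E(B,N))+KX(E(N))+X(E(N,S))\le d(|B|-c-1)+(K-1)|N|.\tag{2.4}$$

*Simple clique clusters*, on sets $C_1,\dots,C_t$ that pairwise meet in one common vertex, with $|C_i|=a_iK+b_i$, $2\le b_1\le\dots\le b_t\le K$ and $b_1+b_2\ge K+2$:
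$$\sum_i X(E(C_i))\le 1+\sum_i\big(|C_i|-\lceil |C_i|/K\rceil-1\big).\tag{2.5}$$

Let $\mathcal A$ be the set of $\mathbf x\ge0$ that satisfy all of (2.1)–(2.5), whether or not they define facets.

### 2.3 Many-Bodied Ladybugs

For disjoint sets $B$ and $N$, put
$$\sigma(B,N)=X(E(B))+X(E(B,N))-|B|+1 .$$
This quantity is 0 when $B$ forms a tree by itself, and 1 when that tree hangs from $N$ by one edge.

**Lemma 2.1** *Let a nucleus $N$, possibly empty, and nonempty bodies $B_1,\dots,B_t$ be disjoint subsets of $V$, with every $q(B_i)\le K$. Then the many-bodied ladybug inequality*
$$KX(E(N))+\sum_{i=1}^t q(B_i)\,\sigma(B_i,N)\le K|N|-q(N)\tag{2.6}$$
*is valid for $F$.*

**Proof:** Edges with coefficient zero can be deleted. So let $\Phi$ be any forest, capacitated or not, in the support graph of (2.6). Let $p_i$ count the components of $\Phi[B_i]$ that have no edge to $N$. Let $f_i$ be the sum of $j-1$ over the components of $\Phi[B_i]$ that have $j\ge1$ edges to $N$.

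Then $\sigma(B_i,N)=1-p_i+f_i$, and exactly $\tau=|N|-X(E(N))-\sum_if_i$ trees of $\Phi$ meet $N$. The slack in (2.6) therefore equals
$$K\tau-q(N)-\sum_iq(B_i)(1-p_i)+\sum_i(K-q(B_i))f_i .$$
A body with $p_i=0$ lies entirely in the trees that meet $N$. Hence
$$\text{slack}\ \ge\sum_{T\text{ meets }N}\big(K-q(T)\big)+\sum_i\big(K-q(B_i)\big)f_i ,\tag{2.7}$$
which is nonnegative when $\Phi$ is capacitated. ∎

For unit demands, singleton bodies give (2.2), and allowing one larger body gives (2.4) with $c=0$. The two examples of Araque, Hall and Magnanti, with right-hand sides 28 and 42, are also instances of (2.6).

Let $\mathcal L$ be the set of $\mathbf x\ge0$ that satisfy (2.1) and (2.6). All coefficients are nonnegative, so lowering components of a point of $\mathcal L$ toward zero keeps it in $\mathcal L$.

## 3 The Strength of the Inequalities: an Introduction

A *spider* consists of a center and several paths, its *legs*, each joined to the center at one end. Take unit demands and $K-1$ legs of two vertices. The center can carry only half of the legs, so about a quarter of the edges must be lost. Inequality (2.6), with the center as nucleus and the legs as bodies, detects this: it reads $X(G)\le 3(K-1)/2$. In contrast, for large $K$ the relaxation $\mathcal A$ allows the value $1-3/\sqrt K$ on every edge.

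We will show that overloaded centers are essentially the only obstruction. Every graph has a set $H$ of overloaded vertices whose deletion cuts off some small components. The rest of the graph can be partitioned into feasible sets that are half full on average. Many-bodied ladybugs then count the small components that $H$ can absorb, with an error of at most one for each vertex of $H$. The set $H$ plays the part of the barrier in the Tutte–Berge formula for matchings.

Table I summarizes the results for unit demands. Each entry is a supremum over all $n$ and all objectives of the stated kind.

**TABLE I** Worst-case ratios as $K\to\infty$

| Ratio | $\mathcal Q=\mathcal A$ | $\mathcal Q=\mathcal L$ |
|---|---|---|
| Number of trees, $\kappa/\kappa_{\mathcal Q}$ | $\Theta(K)$ | $2-O(1/K)$ |
| Number of edges, $r_{\mathcal Q}/r$ | $4/3+o(1)$ | $1+1/K+O(1/K^2)$ |
| Arbitrary nonnegative edge weights | $2-o(1)$ | $2-o(1)$ |

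## 4 A Decomposition of Graphs

In Sections 4 and 5 the demands are arbitrary. A vertex set is *light* if its demand is less than $K/2$, and *heavy* otherwise. A connected set $P$ is *long* if $q(P)>K$. A *hub* of a long set $P$ is a vertex $h\in P$ such that every component of $G[P-h]$ is light. These components are the *pieces* of $P$.

### 4.1 Hubs

The following lemma is a variant of the divide-or-cut step of Casel et al. [2021]. Its proof is a local search in the manner of Chlebíková [1996].

**Lemma 4.1** *Let $P$ be a long set.*

*(i) $P$ has at most one hub, and a hub of a connected superset of $P$ is a hub of $P$.*

*(ii) If $P$ has no hub, we can partition it in polynomial time into two connected sets that are both heavy or both feasible.*

**Proof:** (i) Let $h$ be a hub, and let $v$ lie in a piece $C$. The set $P-C$ is connected and heavy and avoids $v$, so $v$ is not a hub.

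Now let $h$ be a hub of $P'\supseteq P$. Since $P$ does not fit in a piece of $P'$, we have $h\in P$. Each component of $G[P-h]$ lies in a piece of $P'$ and so is light.

(ii) We maintain a heavy connected set $Y\subseteq P$ whose complement $Z=P-Y$ is connected or empty. Start with $Y=P$. While $q(Y)>K$ and $Z$ is light, choose $v\in Y$ adjacent to $Z$ (any $v$ if $Z=\emptyset$) and do the following.

- If $G[Y-v]$ has a heavy component $D$, replace $Y$ by $D$.
- Otherwise, because $v$ is not a hub of $P$, some component $D$ of $G[Y-v]$ is adjacent to $Z$. Replace $Y$ by $Y-D$, whose demand exceeds $K-K/2$.

Each step preserves the invariant and shrinks $Y$. At the end, either $Z$ is heavy, or $Z$ is light and $q(Y)\le K$. ∎

### 4.2 The Decomposition

The balanced crown decomposition of Casel et al. [2021] also consists of separating vertices, small components and a partitioned remainder, and it suggested the next statement. Their remainder sets have weights between $\lambda$ and $3\lambda$, and each separating vertex carries at least $\lambda$. With $\lambda=K/3$, both guarantees are a third of the capacity. We need half the capacity on average in the remainder, and the full capacity at the separating vertices.

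**Proposition 4.2** *For any graph $G$, we can partition $V$ in polynomial time into sets $H,R,B_1,\dots,B_t$, with $H$ and $R$ possibly empty, that satisfy the following conditions:*

*(i) each $B_i$ is a light component of $G-H$;*

*(ii) there are disjoint families $\mathcal B_h\subseteq\{B_1,\dots,B_t\}$, for $h\in H$, such that every member of $\mathcal B_h$ is adjacent to $h$ and $q_h+\sum_{B\in\mathcal B_h}q(B)>K$;*

*(iii) $R$ comes with a partition into at most $2q(R)/K$ feasible sets.*

**Proof (Construction):** Place the light components of $G$ among the $B_i$. We maintain a partition of the other vertices into heavy connected *blocks*, starting with the heavy components of $G$.

A block has one of three *types*. It is *short* if it is not long, *centered* if it is long and has a hub, and *solid* otherwise. In this proof, "hub" and "piece" refer to the current centered blocks. A centered block $P$ is *overfull* if $q(P-C)>K$ for each of its pieces $C$. A piece is *exposed* if it has a neighbor outside itself that is not a hub. Such a neighbor necessarily lies in another block.

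Form a digraph on the hubs, with an arc from $h$ to $h'\ne h$ when an unexposed piece in the block of $h$ is adjacent to $h'$. Let $d(h)$ be the directed distance from $h$ to the set of hubs whose blocks have an exposed piece, with $d(h)=\infty$ if there is no path. We repeatedly perform the first of the following operations that applies.

1. If the procedure of Lemma 4.1(ii) divides a solid block into two heavy sets, replace the block by them.
2. If an overfull block has an exposed piece $C$, move $C$ to the block of a neighbor of $C$ that is not a hub.
3. If the hub $h$ of an overfull block has $0<d(h)<\infty$, choose an arc $(h,h')$ with $d(h')=d(h)-1$. Move a piece that defines this arc to the block of $h'$.

In operations 2 and 3 the donor remains long and keeps its hub, and the receiver remains connected. So the blocks stay heavy and connected.

**(Termination):** Operation 1 increases the number of blocks, so it occurs fewer than $n$ times. Between its occurrences, only a receiver can change type. By Lemma 4.1(i), a solid receiver stays solid, and a centered receiver either keeps its hub or becomes solid. Types thus move only forward in the order short, centered, solid. There are at most $2n$ changes of type between occurrences of operation 1.

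Consider a period with no operation 1 and no change of type. The hubs are then fixed. Operation 2 lowers the total number of pieces, since $C$ either joins a block that is not centered or merges with a piece of the receiver. Operation 3 changes neither the set of pieces nor which of them are exposed. So the period contains at most $n$ occurrences of operation 2.

It remains to bound an uninterrupted run of operation 3, which we do as in the push-relabel method [Goldberg and Tarjan 1988]. The set of hubs with $d=0$ is fixed during the run. Suppose $C$ moves to $h'$ when $d(h')=j$. Just before the move, every hub adjacent to $C$ has distance at least $j$. The only new arcs run from $h'$ to such hubs, so no distance ever decreases. Consequently $C$ cannot leave $h'$ until $d(h')>j$. Each triple $(C,h',j)$ therefore occurs at most once, and the run has at most $n^3$ steps.

**(Conditions (i)–(iii)):** When no operation applies, the hub of every overfull block has $d=\infty$. Let $H$ be the set of all hubs with $d=\infty$. For $h\in H$, let $\mathcal B_h$ consist of the pieces in its block, and add these pieces to the list of the $B_i$. They are unexposed, and every hub adjacent to one of them also has $d=\infty$. Hence they are components of $G-H$. Since their blocks are long, (i) and (ii) hold.

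Let $R$ be the union of the remaining blocks. A short block is one feasible set of demand at least $K/2$. Every other remaining block has demand above $K$ and divides into two feasible sets. For a solid block this follows from Lemma 4.1(ii). A remaining centered block $P$ is not overfull, so we can use $C$ and $P-C$ for a suitable piece $C$. This proves (iii). ∎

## 5 Many-Bodied Ladybugs and Rank Inequalities

**Proposition 5.1** *(Main result) For any graph $G$ and any demands in $(0,K]$, we can compute in polynomial time a number $\beta$ and a partition of $V$ into $\pi$ feasible sets such that*
$$\beta\le\kappa_{\mathcal L}(G)\le\kappa(G)\le\pi\le\beta+\frac{q(V)}K .$$
*In particular, $\pi\le2\kappa_{\mathcal L}(G)\le 2\kappa(G)$.*

**Proof:** Take the decomposition of Proposition 4.2. Write $b_i=q(B_i)$ and $u_h=K-q_h$, and let $\Gamma_i\subseteq H$ be the set of neighbors of $B_i$. Let $\alpha$ be the optimal value of the following linear program in variables $y_{ih}\ge0$, $h\in\Gamma_i$:
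$$\text{Maximize }\sum_{i,h}y_{ih}\quad\text{subject to}\quad\sum_hy_{ih}\le1\ \ (1\le i\le t),\qquad\sum_ib_iy_{ih}\le u_h\ \ (h\in H).\tag{5.1}$$
Define
$$\beta=|H|+t-\alpha+q(R)/K .$$

**(Upper bound):** We round an optimal extreme point of (5.1), using the counting argument of Lenstra, Shmoys and Tardos [1990]. Call $i$ *tight* if $\sum_hy_{ih}=1$, and *fractional* if some $y_{ih}$ lies strictly between 0 and 1. The number of positive variables is at most $|H|$ plus the number of tight indices. An index with one of the two properties has a positive variable, and an index with both has at least two. So at most $|H|$ indices are fractional, and at least $\alpha-|H|$ indices have some $y_{ih}=1$.

For each $h\in H$, form a feasible set from $h$ and the $B_i$ with $y_{ih}=1$. Let every other $B_i$ be a set by itself, and use the given partition of $R$. Then
$$\pi\le|H|+(t-\alpha+|H|)+\frac{2q(R)}K=\beta+|H|+\frac{q(R)}K .\tag{5.2}$$
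Condition (ii) gives $K|H|\le q(V-R)$, so $\pi\le\beta+q(V)/K$.

**(Lower bound):** Let $\mathbf x\in\mathcal L$. We must show that $n-X(G)\ge\beta$, and we may assume that $\mathbf x$ vanishes outside $G$. Put $\sigma_i=\sigma(B_i,H)$ and $z_i=\min\{1,\max\{0,\sigma_i\}\}$. By condition (i), $\sigma(B_i,N)=\sigma_i$ for every $N\supseteq\Gamma_i$ disjoint from $B_i$.

Consider a network with arcs of capacity $b_i$ from a source to each index $i$, uncapacitated arcs from $i$ to each $h\in\Gamma_i$, and arcs of capacity $u_h$ from each $h$ to a sink. Its flows correspond to the solutions of (5.1), with $b_iy_{ih}$ on the arc $(i,h)$.

For any index set $I$, apply (2.6) with nucleus $N=\bigcup_{i\in I}\Gamma_i$, taking as bodies the $B_i$ with $i\in I$ and $\sigma_i>0$. We obtain
$$\sum_{i\in I}b_iz_i\le u(N).$$
By the max-flow min-cut theorem, some flow sends exactly $b_iz_i$ through each $i$.

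Augment this flow to a maximum flow, which by condition (ii) has value $u(H)$. Augmenting paths do not lower the flow on any arc leaving the source. Since $b_i\le K$, each added unit of flow raises the objective of (5.1) by at least $1/K$. Thus
$$\alpha\ge\sum_iz_i+\frac1K\Big(u(H)-\sum_ib_iz_i\Big).\tag{5.3}$$

We apply (2.6) once more. Let $J=\{i:\sigma_i>1\}$, take the nucleus $N=H\cup R\cup\bigcup_{i\in J}B_i$, and take as bodies the $B_i$ with $0<\sigma_i\le1$. Here
$$X(E(N))=X(E(H\cup R))+\sum_{i\in J}(\sigma_i+|B_i|-1),$$
$$K|N|-q(N)=u(H)+K|R|-q(R)+\sum_{i\in J}(K|B_i|-b_i).$$
After division by $K$, the inequality becomes
$$X(E(H\cup R))-|R|+\frac{q(R)}K+\sum_{i\in J}(\sigma_i-1)\le\frac1K\Big(u(H)-\sum_ib_iz_i\Big).$$
Add $\sum_iz_i$ to both sides. Using (5.3) and $\sum_i\sigma_i\le\sum_iz_i+\sum_{i\in J}(\sigma_i-1)$, we get
$$X(E(H\cup R))-|R|+\sum_i\sigma_i\le\alpha-\frac{q(R)}K .$$
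Finally, $X(G)=X(E(H\cup R))+\sum_i(\sigma_i+|B_i|-1)$, and therefore
$$n-X(G)=|H|+t-\Big(X(E(H\cup R))-|R|+\sum_i\sigma_i\Big)\ge\beta .$$

Lemma 2.1 gives $\kappa_{\mathcal L}(G)\le\kappa(G)$. The last assertion follows because (2.1) with $S=V$ gives $\kappa_{\mathcal L}(G)\ge q(V)/K$. ∎

**Proposition 5.2** *(Rank inequalities) For unit demands, $K\ge3$, and every graph $G$,*
$$r_{\mathcal L}(G)\le\frac{K-1}{K-2}\,r(G).$$

**Proof:** By (5.2), $r_{\mathcal L}(G)\le n-\beta\le r(G)+|H|+|R|/K$. For each $h\in H$, the connected set formed by $h$ and $\mathcal B_h$ contains a tree on $K$ vertices. These trees, together with spanning trees of the sets that partition $R$, give
$$r(G)\ge(K-1)|H|+|R|-\frac{2|R|}K\ge(K-2)\Big(|H|+\frac{|R|}K\Big).\qquad∎$$

## 6 Optimality of the Constants

From here on, all demands are unit demands.

### 6.1 A Tight Example

**Proposition 6.1** *Let $K\ge12$, $s=\lfloor K/2\rfloor+1$ and $m=2\lfloor K/4\rfloor$. Let $G$ consist of $m$ stars, each on $s$ vertices, with their centers joined in a clique. Then $\kappa(G)=m$ and $\kappa_{\mathcal L}(G)\le m/2+2$.*

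**Proof:** No feasible set contains two whole stars, and a star that is divided among several sets has a leaf that is a set by itself. Hence $\kappa(G)=m$.

Put $\gamma=1-2/m$. Let $\mathbf x$ equal $1-1/(m(s-1))$ on the star edges, $\gamma/(m-1)$ on the clique edges, and 0 elsewhere. Then $n-X(G)=m/2+2$. We show that $\mathbf x\in\mathcal L$.

**(Packing inequalities):** We need $c(S):=|S|-X(E(S))\ge\lceil|S|/K\rceil$. Deleting from $S$ a leaf whose center is not in $S$ lowers the left side by 1 and the right side by at most 1. So assume that there is no such leaf. If $S$ has $j$ centers and $\ell$ leaves, then
$$c(S)=j+\frac{\ell}{m(s-1)}-\frac{\gamma j(j-1)}{2(m-1)} .$$
The case $j\le1$ is immediate. If $j=2$, the subtracted term is at most $1/m$, so $c(S)\ge1$. If also $|S|>K$, then $\ell\ge s-1$ and $c(S)\ge2$.

If $3\le j\le m$, then $|S|/K\le(j+1)/2$, so $\lceil|S|/K\rceil\le j/2+1$. The function $j/2-1-\gamma j(j-1)/(2(m-1))$ is concave in $j$. It vanishes at $j=m$, and it is nonnegative at $j=3$ because $m\ge6$. Thus $c(S)\ge j/2+1$.

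**(Many-bodied ladybugs):** Fix an inequality (2.6), with coefficients $a_e$, and a perfect matching $M$ of the centers. Let $\Phi$ consist of the star edges and the edges of $M$ that lie in the support graph. A tree $T$ of $\Phi$ with more than $K$ vertices has at most $K+2$. It contains one edge $e\in M$ and at least $s-1$ vertices on each side of $e$.

Suppose that $a_e<s-1$. Then $a_e=|B_i|$ for a body $B_i$ containing an end of $e$. Each end of $e$ lies in $N$ or in $B_i$. An end in $B_i$ has a leaf in $T$ outside $B_i$, and this leaf must lie in $N$. So a component of $\Phi[B_i]$ inside $T$ has two edges to $N$. It contributes at least $K-|B_i|\ge2$ to the second sum in (2.7), which offsets the negative term of $T$.

The other oversize trees have $a_e\ge s-1$. By (2.7), the slack of $\Phi$ is therefore at least $-\frac2{s-1}\sum_{e\in M}a_e$. Since $m\le s-1$, the vector with value 1 on the star edges and $\gamma$ on $M$ satisfies (2.6). Averaging over $M$ and lowering the star edges gives $\mathbf x$. ∎

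In this example $n/K\le(m+1)/2$ and $r(G)\le mK/2$. Hence $\kappa-\kappa_{\mathcal L}\ge n/K-5/2$, $\kappa/\kappa_{\mathcal L}\ge2-O(1/K)$, and $r_{\mathcal L}/r\ge1+1/K-O(1/K^2)$.

### 6.2 Other Algorithms and Other Inequalities

**Proposition 6.2** *Fix an integer $t\ge1$. Given $K$ and a graph $G$ with $n\le(t+1)K$, it is NP-hard to distinguish $\kappa(G)\le t+1$ from $\kappa(G)\ge2t+1$.*

**Proof:** We reduce from the NP-complete set splitting problem [Garey and Johnson 1979]. Given nonempty subsets $S_1,\dots,S_k$ of a $p$-element set, it asks whether the elements can be colored red and blue so that every $S_j$ contains both colors. We encode colorings by connected sets much as van 't Hof, Paulusma and Woeginger [2009] do.

The *skeleton* of $G$ consists of a vertex $g$ and $t$ copies of a gadget. Copy $i$ has a vertex $h_i$, and one vertex for each element, adjacent to both $h_i$ and $g$. For each $S_j$ it also has a *large* vertex and a *small* vertex, both adjacent to the elements of $S_j$ in that copy. Put
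$$\lambda=p+1,\quad u_g=t(k\lambda+p),\quad\Lambda=u_g+2t,\quad u_h=k\Lambda+p,\quad K=2u_h+2t .$$
Give size 1 to the elements, $\lambda$ to the small vertices, $\Lambda$ to the large vertices, $K-u_h$ to each $h_i$, and $K-u_g$ to $g$. We obtain $G$ by attaching $z-1$ leaves to each skeleton vertex of size $z$. Then $n=(t+1)K-tp$, which is polynomial in the input.

Suppose that a coloring exists. Put the red elements and the large vertices of copy $i$ with $h_i$. Put all blue elements and all small vertices with $g$, and keep each leaf with its neighbor. This gives $t+1$ feasible sets.

Conversely, take a partition into at most $2t$ feasible sets. A leaf separated from its neighbor is a set by itself, so there are fewer than $2t$ such leaves. The sizes of the skeleton vertices in any one set therefore sum to less than $K+2t$. It follows that $g,h_1,\dots,h_t$ lie in different sets, and that no large vertex lies with $g$.

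At most $t-1$ other sets remain. Each of them is a leaf of $g$ or lies within one copy, counted with its leaves. So some copy $i$ is covered by the sets of $h_i$ and $g$, and all its leaves lie with their neighbors. The set of $h_i$ contains the $k$ large vertices of this copy. It then has room for only $p<\lambda$ further vertices, so the small vertices lie with $g$.

By connectivity, each $S_j$ has an element in the set of $h_i$ and an element in the set of $g$. This is the required coloring. ∎

Call a relaxation of $F$, defined for all $n$ and $K$, *explicit* if it is given by a family of inequalities of polynomial encoding length, and membership in the family is in NP. Both $\mathcal A$ and $\mathcal L$ are explicit.

**Proposition 6.3** *Let $0<\varepsilon<1$, and let $K$ be part of the input.*

*(i) Unless $P=NP$, no polynomial-time algorithm always partitions $V$ into at most $(2-\varepsilon)\kappa(G)$ feasible sets, or always into at most $\kappa(G)+(1-\varepsilon)n/K$ feasible sets.*

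*(ii) Unless $NP=coNP$, no explicit relaxation $\mathcal Q$ satisfies $r_{\mathcal Q}(G)\le\big(1+\frac{1-\varepsilon}K\big)r(G)$ for all $G$ and $K$.*

**Proof:** Use the reduction above with $t+1>1/\varepsilon$. When a coloring exists, either guarantee in (i) yields at most $(2-\varepsilon)(t+1)<2t+1$ sets. The algorithm would thus decide set splitting.

For (ii) we follow Karp and Papadimitriou [1982]. If a coloring exists, then $r(G)\ge n-t-1$. If none exists, the assumed bound gives
$$r_{\mathcal Q}(G)\le n-2t-1+(1-\varepsilon)(t+1)<n-t-1 .$$
A basic dual solution certifies this with at most $|E|$ inequalities of the family. Set splitting would then be in coNP. ∎

## 7 The Known Inequalities and Arbitrary Weights

### 7.1 Fractional Points on Trees

**Lemma 7.1** *Let $G$ be a tree in which one vertex has degree at most $D$ and all others have degree at most $\Delta$, where $1\le\Delta\le D$. Let $0<\varepsilon<1$, and suppose that*
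$$\theta:=(\Delta+1)/\varepsilon\le\min\{K/2,\ K-1-D\}.$$
*Then the vector with value $1-\varepsilon$ on the edges of $G$ and 0 elsewhere lies in $\mathcal A$.*

**Proof:** We have $\varepsilon K\ge2(\Delta+1)\ge4$, and $X(E(U))\le(1-\varepsilon)(|U|-1)$ for every nonempty $U$. This gives (2.1), since $\lceil|U|/K\rceil-1\le(|U|-1)/K$.

In (2.5), each $C_i$ with $i\ge2$ has $|C_i|-1\ge K/2$. Hence $\lceil|C_i|/K\rceil\le3(|C_i|-1)/K\le\varepsilon(|C_i|-1)$, and so $X(E(C_i))\le|C_i|-1-\lceil|C_i|/K\rceil$. Adding (2.1) for $C_1$ gives (2.5).

For the other families, put $\nu=|N|-1$. The degree bounds give $X(E(N,S))\le D+\Delta\nu$. For $c_1\ge c_2\ge0$ and $U$ disjoint from $N$, the bounds on $X(E(N))$ and $X(E(N\cup U))$ give
$$c_1X(E(N))+c_2\big(X(E(U))+X(E(U,N))\big)\le(1-\varepsilon)(c_1\nu+c_2|U|).\tag{7.1}$$

The slack in (2.2) is therefore at least $(K-1-D)+(\varepsilon K-1-\Delta)\nu\ge\theta$. For (2.4), the same estimate has the additional term
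$$d(\varepsilon|B|-c-1)\ge d(\varepsilon d-1)\ge-\frac1{4\varepsilon}\ge-\theta .$$

Inequality (2.3) follows directly from (7.1) when $\nu\ge a/\varepsilon$. When $\nu<a/\varepsilon$, the degree bound shows that its slack is at least
$$(\varepsilon b-\Delta-1)\nu+(a-1)(K-b)+(K-1-D).$$
This is nonnegative if $b\ge\theta$. If $b<\theta$, then $K-b\ge\theta$, and the expression is at least $-a\theta+(a-1)\theta+\theta=0$. ∎

### 7.2 The Remaining Ratios

The upper bounds use a result of Király, Lau and Singh [2012]. Suppose that a point of a matroid base polytope satisfies integer upper bounds on a family of sets, and that each element lies in at most two of the sets. Then, for any linear cost, some base costs no more than the point and exceeds each bound by at most one.

Any $\mathbf x$ in $\mathcal A$ or in $\mathcal L$ is a convex combination of forests, by (2.1). It therefore extends to a convex combination of spanning trees on $V$ and a root. By (2.2) with $|N|=1$, its total on the edges of $E$ at any vertex is at most $K-1$. We conclude:

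$(*)$ *For any weights $\mathbf w\ge0$, some forest on $V$ with maximum degree at most $K$ has weight at least $\mathbf w^T\mathbf x$.*

**Proposition 7.2** *As $K\to\infty$, the supremum of $\kappa(G)/\kappa_{\mathcal A}(G)$ is $\Theta(K)$, and the supremum of $r_{\mathcal A}(G)/r(G)$ tends to $4/3$.*

**Proof (Lower bounds):** Consider a spider with $t$ legs of $\ell$ vertices. The set containing the center holds at most $(K-1)/\ell$ whole legs, and every other leg contains a set of the partition. So $\kappa\ge1+t-(K-1)/\ell$. We apply Lemma 7.1 twice, with $D=t$, $\Delta=2$ and $K$ large.

- For $\ell=4$, $t=\lfloor K/2\rfloor-1$ and $\varepsilon=6/K$, we get $\kappa\ge(K-1)/4$ and $\kappa_{\mathcal A}\le1+4t\varepsilon<13$.
- For $\ell=2$, $t=K-1-\lceil\sqrt K\rceil$ and $\varepsilon=3/\sqrt K$, we get $r\le t+(K-1)/2$ and $r_{\mathcal A}\ge2t(1-\varepsilon)$. The ratio of these bounds tends to $4/3$.

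**(Upper bounds):** First, $\kappa\le n\le K\kappa_{\mathcal A}$ by (2.1).

Next, by $(*)$, $G$ contains a forest with maximum degree at most $K$ and at least $r_{\mathcal A}(G)$ edges. Root its trees. While some subtree has more than $K$ vertices, let $v$ be a deepest vertex with such a subtree. Let the subtrees of its children have sizes $s_1\le\dots\le s_p\le K$, and let $j$ be least with $s_1+\dots+s_j\ge K$. Delete the edges from $v$ to children $j,\dots,p$ and to its parent, if any. The subtree of $v$ now consists of feasible sets, and we set it aside.

Put $y=p-j$. Since $p\le K$ and $j\ge K/s_j$, we have $y\le K(1-1/s_j)$. The subtree had at least $K+ys_j$ edges, we deleted at most $y+2$, and
$$\frac{y+2}{K+ys_j}\le\frac{1-1/s_j}{s_j}+\frac2K\le\frac14+\frac2K .$$
The subtrees set aside are disjoint, so $r(G)\ge(3/4-2/K)\,r_{\mathcal A}(G)$. ∎

**Proposition 7.3** *Let $K\ge3$, and let $\mathcal Q$ be $\mathcal A$, $\mathcal L$ or $\mathcal A\cap\mathcal L$. For all $\mathbf w\ge0$,*
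$$\max_{\mathbf x\in\mathcal Q}\mathbf w^T\mathbf x\le2\max_{\mathbf x\in F}\mathbf w^T\mathbf x ,$$
*and the best constant in this inequality tends to 2 as $K\to\infty$.*

**Proof (Upper bound):** The idea of keeping half of a degree-bounded forest appears in Liu et al. [2011]. Root each tree of the forest in $(*)$ at a leaf, so that every vertex has at most $K-1$ children. Dividing the edges by the parity of their depth gives two $K$-capacitated forests of stars. One of them has at least half the weight.

**(Lower bound):** Put $k=\lceil K^{3/5}\rceil$ and $\varepsilon=K^{-1/10}$. Let $G$ be the tree whose root has $k$ children, each with $k$ children of its own. Give weight $k$ to the upper edges, 1 to the lower edges, and 0 to the rest of $E$. A capacitated forest with $j$ upper edges has at most $K$ lower edges beneath them. Its weight is thus at most $jk+(k-j)k+K=k^2+K$.

Let $\mathbf x$ equal $1-\varepsilon$ on $G$ and 0 elsewhere. It has weight $2(1-\varepsilon)k^2$, and for large $K$ it lies in $\mathcal A$ by Lemma 7.1 with $D=\Delta=k+1$.

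To check (2.6), discard the bodies with no edge of $G$ to $N$, since they have $\sigma\le0$. At most $(k+1)|N|$ bodies remain. Charge each edge to its lower end. Each vertex is charged at most once, with a coefficient of at most $K$ in $N$ and at most $|B_i|$ in $B_i$. So the left-hand side of (2.6) is at most
$$(1-\varepsilon)K|N|+\sum_i|B_i|(1-\varepsilon|B_i|)\le\Big((1-\varepsilon)K+\frac{k+1}{4\varepsilon}\Big)|N| .$$
For large $K$ this is at most $(K-1)|N|$. Hence $\mathbf x\in\mathcal A\cap\mathcal L$, and $2(1-\varepsilon)k^2/(k^2+K)\to2$. ∎

## 8 Concluding remarks

For 0–1 objectives and large capacities, allowing a ladybug several bodies removes nearly all of the worst-case gap left by the original families. We do not know whether (2.6) can be separated in polynomial time. The algorithm of Section 5 avoids this question by computing its lower bound $\beta$ directly.

Our hardness proof lets $K$ grow with the input, so it does not determine the best approximation ratio for a fixed capacity. For arbitrary weights, the tree of Proposition 7.3 shows that a ratio bounded below 2 would require inequalities outside both $\mathcal A$ and $\mathcal L$.

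Finally, the algorithm has no counterpart for path partitioning unless $P=NP$. With $K=n$, it would find the least number of paths to within one. Applied to two disjoint copies of a graph, it would then decide whether that graph has a Hamiltonian path.
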